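# On global Lie bracket approximations in distributed optimization: Bounded vector fields and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a directed graph that use bounded Lipschitz distributed dynamics to follow the flow of a bounded Lipschitz vector field, with an error that is small uniformly over all initial conditions. We determine exactly when this is possible, and show that Lie brackets of bounded admissible vector fields then suffice. For a coupling $g(a^\top z)$ whose variables are not all read by one agent, the condition is that the samples of $g$ are nilsequences of a step determined by the graph. This excludes every nonconstant monotone $g$. We then study a family of strongly convex problems with such a monotone coupling and private data of size $R$, on a strongly connected graph. For errors below an explicit threshold and any fixed number of auxiliary states, the product of gain and running time must diverge with $R$. Its optimal order is $\log\log R$, provided that the fixed number of auxiliary states is large enough and some two or three coupled variables are read together by no agent.

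## 1 INTRODUCTION

Lie bracket approximations turn centralized optimization dynamics into distributed ones by expressing the terms that an agent cannot evaluate as brackets of terms that can be evaluated locally [1], [2]. Michalowsky, Gharesifard and Ebenbauer [1] gave two results on the reach of this method. On a strongly connected graph, analytic vector fields are possibly infinite sums of such brackets [1, Lemma 3]. On the other hand, the vector fields in their nested bracket along a path cannot all be bounded [1, Lemma 2].

The approximation results used in this approach [2], [3] allow the tuning to depend on the initial condition. In extremum seeking, bounded vector fields [5] and tunings that work for all initial conditions [4] are both available. It is therefore natural to ask how much of [1] can be made bounded and global.

In the present work we answer this question for bounded Lipschitz target dynamics. The lower bounds apply to all bounded Lipschitz distributed systems, whether or not they come from Lie brackets.

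- Theorem 1 characterizes the targets that can be approximated globally, on every digraph. Brackets of bounded vector fields achieve all of them.
- Theorem 2 evaluates the criterion for couplings $g(a^\top z)$. The answer is a strict hierarchy of classes of nilsequences. In particular, a bounded analytic coupling such as $\tanh(z_1+z_3)$ can be out of reach on a strongly connected graph.
- Theorem 3 gives a lower bound for solving a family of convex problems, with no requirement to follow any trajectory and with auxiliary states allowed. It is tight when some pair or triple of coupled variables is read by no single agent.

The link behind these results is that a bounded Lipschitz distributed system behaves like a multiparty protocol with finitely many transcripts. The Ramsey argument against such protocols is due to Chandra, Furst and Lipton [6]; see also [7], [14]. We combine it with the structure theorem of Host, Kra and Maass [8] and the corners bound of Jaber, Liu, Lovett, Ostuni and Sawhney [9]. A related characterization of nilsystems through recurrence is due to Bergelson and Leibman [13].

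## 2 PRELIMINARIES

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the maximum norm, $e_i$ for the unit vectors and $z_S=(z_l)_{l\in S}$. For $c\in\mathbb Z^k$ let $\Sigma c=c_1+\dots+c_k$. The class $\mathcal C_b^\infty$ consists of the smooth functions or vector fields that are bounded together with each of their derivatives. The flow of $X$ is $e^{tX}$, and $[X,Y]=\frac{\partial Y}{\partial z}X-\frac{\partial X}{\partial z}Y$. The *oscillation* of a map on a set is the diameter of the image of that set.

### 2.2 Basics on graph theory

Let $\mathcal G$ be a digraph on $[n]$, where an edge $(i,j)$ means that $i$ reads the state of $j$. The set $\mathcal N(i)$ consists of $i$ and its out-neighbors. The set $\mathcal R(i)$ consists of $i$ and all nodes reachable from $i$.

A set $S\subseteq[n]$ is *$i$-observed* if $S\subseteq\mathcal N(j)$ for some $j\in\mathcal R(i)$. If $\mathcal G$ is strongly connected, this does not depend on $i$, and we say *observed*.

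### 2.3 Basics on nilsequences and Ramsey theory

An *$s$-step nilsystem* is a quotient of an $s$-step nilpotent Lie group by a discrete cocompact subgroup, together with a left translation $\sigma$. An *$s$-step nilsequence* is a uniform limit of sequences $(\Phi(\sigma^mw))_{m\in\mathbb Z}$, where $w$ is a point of such a system and $\Phi$ is continuous. The system may be taken minimal [8, Section 2.3].

The $s$-step nilsequences form an algebra that contains $\cos P(m)$ for all real polynomials $P$ of degree at most $s$. The $1$-step nilsequences are the almost periodic sequences. By convention, the $0$-step ones are the constants.

For a homeomorphism $\sigma$ of a compact metric space $\Omega$, let $Q^{[k]}$ be the closure of the set of arrays $(\sigma^{\omega\cdot c}w)_{\omega\in\{0,1\}^k}$ with $w\in\Omega$ and $c\in\mathbb Z^k$. We use four known results.

**(F1)** [8, Theorem 1.2] Suppose that $\sigma$ has a dense orbit and $k\ge2$. Then the following are equivalent:

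1. Two elements of $Q^{[k]}$ with $2^k-1$ coordinates in common are equal.
2. If $(w,w',\dots,w')\in Q^{[k]}$, then $w=w'$.
3. $(\Omega,\sigma)$ is an inverse limit of minimal $(k-1)$-step nilsystems.

In that case $(\Phi(\sigma^mw))_m$ is a $(k-1)$-step nilsequence for every $w$ and every continuous $\Phi$ [8, Definition 2.2].

**(F2)** (Hales–Jewett [10]) For all $k,r$ there is $H=H(k,r)$ such that every $r$-coloring of $[k]^H$ has a monochromatic line. A line consists of $k$ words that agree outside a nonempty set $I\subseteq[H]$ and are constantly equal to $1,\dots,k$, respectively, on $I$.

**(F3)** (Ellis–Numakura, see [11]) A nonempty compact Hausdorff semigroup in which all maps $p\mapsto pq$ are continuous contains an idempotent.

**(F4)** [9, Theorem 1.1] There is $\kappa>0$ with the following property. If $G$ is a finite abelian group and $A\subseteq G^2$ contains no *corner* $(u,v),(u+m,v),(u,v+m)$ with $m\ne0$, then $|A|\le|G|^2\exp(-\kappa(\log|G|)^{1/600})$.

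## 3 PROBLEM SETUP

Node $i$ carries a scalar state $z_i$. An agent with several variables, such as the primal and dual variables in [1], is represented by several nodes that read the same variables. A vector field is *admissible* if, for each $i$, its $i$th component depends only on $z_{\mathcal N(i)}$.

A *distributed system of gain $L$* is a system

$$\dot z=f(t,z),\tag{1}$$

where $f$ is measurable in $t$ and each $f(t,\cdot)$ is admissible, bounded by $L$ and $L$-Lipschitz. Lie bracket approximations have the special form

$$\dot z=\sum_{k=1}^{M}\phi_k(z)u_k(t)\tag{2}$$

with admissible $\phi_k$.

**Definition 1.** A bounded Lipschitz vector field $X$ is *globally approximable* if for all $T,\varepsilon>0$ there is a system (1) of finite gain such that

$$|z(t)-e^{tX}z(0)|\le\varepsilon\qquad\text{for all }t\in[0,T],\ z(0)\in\mathbb R^n.\quad\bullet$$

The system and its gain may depend on $T$ and $\varepsilon$ in any way. The target has to be bounded because (1) has bounded speed. Thus the definition applies to saturated saddle-point dynamics with Lipschitz right-hand side, and to gradient flows of Huber or logistic losses. It does not apply to the unsaturated dynamics of [1].

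Global approximability concerns trajectories, and is different from global practical stability for one fixed problem. We treat optimization itself in Section 4.3.

## 4 MAIN RESULTS

### 4.1 Lie brackets of bounded admissible vector fields

We first describe what an agent can learn in finite time. An *$i$-cell* is a set of the form

$$\bigcap_{j\in\mathcal R(i)}\{z\in\mathbb R^n: z_{\mathcal N(j)}\in E_j\}$$

with arbitrary sets $E_j$. A function on $\mathbb R^n$ is *$i$-tame* if, for every $\eta>0$, the space $\mathbb R^n$ is covered by finitely many $i$-cells on each of which the function has oscillation at most $\eta$. Since intersections of $i$-cells are $i$-cells, the $i$-tame functions form a vector space.

**Lemma 1.** Let $y_j\in\mathbb R^{D_j}$, $j\in[n]$, solve

$$\dot y_j=g_j(t,y_{\mathcal N(j)},b_{\mathcal N(j)}),\qquad y(0)=0,$$

where $g$ is measurable in $t$, bounded by $L>0$ and $L$-Lipschitz in $y$. Its dependence on $b\in\mathbb R^n$ is arbitrary. Let $D=\sum_jD_j$. For all $i$ and all $T,\eta>0$, the space $\mathbb R^n$ is covered by $r$ $i$-cells on each of which $b\mapsto y_i(T)$ has oscillation at most $\eta$, where

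$$\log_2r\le D\lceil e^{3LT}/\eta\rceil.\quad\bullet\tag{3}$$

*Proof.* The nodes in $\mathcal R(i)$ form a closed subsystem, so we discard the others. Put $\delta=\eta e^{-2LT}/2$. Consider the paths $\gamma$ with $\gamma(0)=0$ whose coordinates have constant slope $\pm L$ on consecutive intervals of length $\delta/L$. Their number $r$ satisfies (3), since $2LT\le e^{LT}$.

Every $L$-Lipschitz path starting at $0$ is within $\delta$ of some $\gamma$, as in [12]. Indeed, in each coordinate the signs can be chosen successively to keep the error in $[-\delta,\delta]$ at the breakpoints, and the error is monotone between them.

Let $C_\gamma$ be the set of $b$ such that, for every $j\in\mathcal R(i)$,

$$\sup_{t\le T}\Big|\gamma_j(t)-\int_0^tg_j\big(\tau,\gamma_{\mathcal N(j)}(\tau),b_{\mathcal N(j)}\big)\,d\tau\Big|\le\delta(1+LT).$$

The $j$th condition involves only $b_{\mathcal N(j)}$, so $C_\gamma$ is an $i$-cell. If the solution for $b$ is within $\delta$ of $\gamma$, then $b\in C_\gamma$. Hence these cells cover $\mathbb R^n$. For $b\in C_\gamma$, Gronwall's inequality gives $|y(T)-\gamma(T)|\le\delta(1+LT)e^{LT}\le\eta/2$. ∎

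We next turn to what brackets can produce. Let $\mathcal L$ be the Lie algebra generated by the admissible $\mathcal C_b^\infty$ vector fields. Let $\mathcal P_i$ be the algebra generated by the functions $p(z_{\mathcal N(j)})$ with $p\in\mathcal C_b^\infty$ and $j\in\mathcal R(i)$.

The obstruction in [1, Lemma 2] concerns a single nested bracket. It disappears for sums of brackets if one pairs sines with cosines, in the spirit of [5].

**Lemma 2.** If $p\in\mathcal P_i$, then $e_ip\in\mathcal L$. •

*Proof.* For all smooth $p,q$ and all $i,j$, expanding the brackets gives

$$[e_jp\cos z_j,\ e_iq\sin z_j]-[e_jp\sin z_j,\ e_iq\cos z_j]=(1+\delta_{ij})\,e_ipq.\tag{4}$$

Let $\mathcal M_i$ be the vector space of all $p\in\mathcal C_b^\infty$ such that $e_i\beta(z_i)p\in\mathcal L$ for every $\beta\in\mathcal C_b^\infty(\mathbb R)$. It contains the $\mathcal C_b^\infty$ functions of $z_{\mathcal N(i)}$.

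Taking $j=i$ and $q=\beta(z_i)\tilde p$ in (4), with $p,\tilde p\in\mathcal M_i$, shows that $\mathcal M_i$ is closed under products. Taking $j\in\mathcal N(i)\setminus\{i\}$, $p\in\mathcal M_j$ and $q=\beta(z_i)$ shows that $\mathcal M_j\subseteq\mathcal M_i$. Hence $\mathcal P_i\subseteq\mathcal M_i$. ∎

The two lemmas meet exactly.

**Theorem 1.** For every digraph and every bounded Lipschitz vector field $X$, the following are equivalent.

- (a) $X$ is globally approximable.
- (b) For each $i$, the component $X_i$ is $i$-tame.
- (c) $X$ is a uniform limit on $\mathbb R^n$ of elements of $\mathcal L$.
- (d) $X$ is globally approximable by systems (2) with $\phi_k\in\mathcal C_b^\infty$ and piecewise constant inputs. •

We prove this in Section 7.1.

**Remark 1.** Unbounded but globally Lipschitz $\phi_k$, such as the linear relays of [1], do not enlarge this class. Suppose that (2), with such fields and bounded inputs, follows a bounded $X$ uniformly on $\mathbb R^n$. After merging terms, the $u_k$ are linearly independent on $[0,T]$. The displacement $z(t)-z(0)$ is bounded uniformly in $t$ and $z(0)$. By the Lipschitz property, so is $\sum_k\phi_k(z(0))\int_0^tu_k$. Independence then forces every $\phi_k$ to be bounded. •

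### 4.2 Couplings through a linear form

Linear constraints and their penalties lead to vector fields $e_ig(a^\top z)$. To evaluate condition (b) for them, we restrict cells to lattices.

A *cylinder intersection* in $\mathbb Z^k$ is a set $C=C^1\cap\dots\cap C^k$, where membership in $C^l$ does not depend on the $l$th coordinate [7]. Consequently,

$$c-me_1,\dots,c-me_k\in C\quad\Longrightarrow\quad c\in C.\tag{5}$$

Suppose that the $k$-element set $\{l_1,\dots,l_k\}$ is not $i$-observed. Then every $\mathcal N(j)$ with $j\in\mathcal R(i)$ misses one of its elements. Therefore the preimage of an $i$-cell under any map

$$\mathbb Z^k\ni c\mapsto z^0+\lambda_1c_1e_{l_1}+\dots+\lambda_kc_ke_{l_k}\tag{6}$$

is a cylinder intersection.

A *box of side $M$* in $\mathbb Z^k$ is an array $c(\omega)=(c_1(\omega_1),\dots,c_k(\omega_k))$ indexed by $\omega\in I_M=\{0,\dots,M-1\}^k$, where the $c_l$ are arbitrary integer-valued functions. Part (a) of the next lemma is the argument of [6] in Hales–Jewett form.

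**Lemma 3.** Let $\mathbb Z^k$ be covered by $r$ cylinder intersections, and let $H=H(k,r)$.

- (a) For all integers $t,m_1,\dots,m_H$, some member of the cover contains points $c$ and $c-me_1$ with $\Sigma c=t+m$, where $m=\sum_{p\in I}m_p$ for a nonempty $I\subseteq[H]$. Both points have norm at most $|t|+\sum_p|m_p|$.
- (b) If $M>rk$, then any list of $2^{M^k}$ boxes of side $M$ has two entries $c,c'$ such that, for each $\omega$, the points $c(\omega)$ and $c'(\omega)$ lie in a common member of the cover. •

*Proof.* (a) To a word $v\in[k]^H$ assign the point $(t+\sum_pm_p)e_1-\sum_pm_pe_{v_p}$, whose coordinate sum is $t$. Color $v$ by a member of the cover containing this point. By (F2) there is a monochromatic line, with variable set $I$. Its points are $c-me_1,\dots,c-me_k$, where

$$c=\Big(t+\sum_pm_p\Big)e_1-\sum_{p\notin I}m_pe_{v_p}.$$

Now apply (5). The norm bound can be read off from these formulas.

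(b) For each box, record which of its points lie in which of the $rk$ sets $C^l$. This takes $rkM^{k-1}<M^k$ bits, so two entries have the same record. ∎

**Theorem 2.** Let $g:\mathbb R\to\mathbb R$ be bounded and Lipschitz, let $a\in\mathbb R^n$ have support $S$, and let $X(z)=e_ig(a^\top z)$.

If $S$ is $i$-observed, then $X$ is globally approximable.

Otherwise, let $s+1$ be the smallest size of a subset of $S$ that is not $i$-observed. Then $X$ is globally approximable if and only if $(g(m/q))_{m\in\mathbb Z}$ is an $s$-step nilsequence for every integer $q\ge1$. •

The proof occupies Section 7.2. For $s=1$ the condition says that $g$ is almost periodic, and the underlying statement about $g(z_1+z_2)$ is essentially Bochner's classical criterion.

Nilsequences are recurrent, so a monotone nilsequence is constant. Thus no level of the hierarchy contains the derivative of a nonaffine convex function. Convexity also prevents different couplings from cancelling.

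**Corollary 1.** Let $\mathcal G$ be strongly connected. Let $F(z)=\sum_\nu\rho_\nu(a_\nu^\top z)$ be a finite sum in which each $\rho_\nu$ is convex with a bounded, Lipschitz, nonconstant derivative. Then $-\nabla F$ is globally approximable if and only if the support of every $a_\nu$ is observed. •

*Proof.* A bounded function of an observed set of variables is $i$-tame for every $i$, as one sees by partitioning its range. This gives sufficiency by Theorem 1.

Suppose that the support $\{l_1,\dots,l_k\}$ of $a=a_\nu$ is not observed. Put $i=l_1$, and choose $t\in\mathbb Z$ with $\rho_\nu'(t+1)>\rho_\nu'(t)$. Pull back any finite cover by $i$-cells along (6), with $z^0=0$ and $\lambda_p=1/a_{l_p}$.

Lemma 3(a), with all $m_p=1$, gives two points of one cell that differ only in $z_i$. At these points $a^\top z$ equals $t$ and $t+m$, with $m\ge1$. Every summand of $\partial F/\partial z_i$ is nondecreasing in $z_i$. The oscillation of $\partial F/\partial z_i$ on this cell is therefore at least $|a_i|(\rho_\nu'(t+1)-\rho_\nu'(t))$, whatever the cover. So condition (b) of Theorem 1 fails. ∎

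### 4.3 Distributed optimization with bounded vector fields

One might hope to escape Corollary 1 by giving up the centralized trajectory, or by adding filters and estimators as suggested in [1]. We show that neither removes the obstruction while the dynamics remain bounded and Lipschitz.

Let $\mathcal G$ be strongly connected, let $\emptyset\ne S\subseteq[n]$, and consider

$$\min_{x\in\mathbb R^n}\ \frac12\sum_{l=1}^n(x_l-b_l)^2+\rho\Big(\sum_{l\in S}x_l\Big).\tag{7}$$

Here $b_l$ is the datum of agent $l$, and $\rho$ is convex with a bounded, Lipschitz, nonconstant derivative. Put $\Delta=\sup\rho'-\inf\rho'$. The optimizer has $x_l^\star=b_l$ for $l\notin S$, and

$$x_l^\star=b_l-h\Big(\sum_{j\in S}b_j\Big)\quad(l\in S),\qquad h=\rho'\circ(\mathrm{id}+|S|\rho')^{-1}.\tag{8}$$

The function $h$ is nondecreasing and Lipschitz, and has the same range as $\rho'$. The point $b$ is within $\sup|\rho'|$ of $x^\star$. Started there, the centralized gradient flow reaches any given accuracy with a speed and in a time that are bounded independently of $b$.

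In an *algorithm* for (7), agent $j$ has a state $\xi_j\in\mathbb R^{D_j}$ with first entry $x_j$, and

$$\dot\xi_j=f_j(t,\xi_{\mathcal N(j)},b_{\mathcal N(j)}),\qquad\xi_j(0)=(b_j,0,\dots,0).$$

The algorithm has gain $L$ if $f$ is measurable in $t$, bounded by $L$ and $L$-Lipschitz in $\xi$. No regularity in $b$ is required.

Let $\Gamma(R)$ be the infimum of $LT$ over all times $T$ and all algorithms with at most $D$ scalar states in total such that

$$|x(T)-x^\star|\le\varepsilon\qquad\text{whenever }|b|\le R.$$

The product $LT$ is invariant under a rescaling of time.

**Theorem 3.** In this setting, fix $0<\varepsilon<\Delta/2$ and $D\ge n+n^3$. As $R\to\infty$, the following hold, with constants depending on $\mathcal G,S,\rho,\varepsilon,D$.

- (i) If $S$ is observed, then $\Gamma(R)=O(1)$.
- (ii) If $S$ is not observed, then $\Gamma(R)\to\infty$ and $\Gamma(R)=O(\log\log R)$.
- (iii) If some subset of $S$ of size two or three is not observed, then $\Gamma(R)=\Theta(\log\log R)$. •

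The lower bounds are proved in Section 7.3 and hold for every fixed $D$. The upper bounds are proved in Section 7.4 and use auxiliary states.

The threshold $\Delta/2$ is sharp, since replacing $h$ in (8) by the midpoint of its range gives this error without any communication. Thus, if $S$ is not observed, no single algorithm has a smaller worst-case error over all $b$, at any finite time, than agents that never communicate.

## 5 EXAMPLE

Consider first the five-node graph of [1, Section 5]. Its neighborhoods are $\{1,2\}$, $\{2,3,5\}$, $\{3,4\}$, $\{4,5\}$ and $\{1,5\}$. Two of the constraints used there are $2x_2-x_5=0$ and $x_1+x_3-2\le0$. The support of the first is observed, and the support of the second is not. Our results give the following.

| Vector field | Globally approximable | Reason |
|---|---|---|
| $e_1\tanh(z_3)\tanh(z_4)$ | yes | Lemma 2 |
| $e_1\tanh(2z_2-z_5)$ | yes | observed support |
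| $e_1\sin(z_1+z_3-2)$ | yes | $s=1$, almost periodic |
| $e_1\tanh(z_1+z_3-2)$ | no | $s=1$, not almost periodic |

All four fields are analytic and belong to $\mathcal C_b^\infty$.

Next let $n\ge3$, and let each agent $i$ read everyone except $i-1$ (mod $n$). Every proper subset of $[n]$ is observed, but $[n]$ is not. For $d\ge1$ define the bounded Lipschitz function

$$g_d(t)=\sin^2(\pi t)\cos\big(2\pi\sqrt2\,\lfloor t\rfloor^d\big).$$

Then $e_1g_d(z_1+\dots+z_n)$ is globally approximable if and only if $d\le n-1$.

Indeed, splitting into residue classes mod $q$ shows that $(g_d(m/q))_m$ is a $d$-step nilsequence, which settles $d\le n-1$. For $d\ge n$, restrict to $\mathbb Z^n+e_1/2$, where the function equals $\cos(2\pi\sqrt2(\Sigma c)^d)$. The $M^n$ polynomials $(\Sigma c(\omega))^d$ in the entries of a box are linearly independent, because the monomial $c_1(\omega_1)^{d-n+1}c_2(\omega_2)\cdots c_n(\omega_n)$ occurs in only one of them. By Weyl's equidistribution theorem, every pattern of values $\pm1$ is approximated arbitrarily well on some box. Lemma 3(b) now rules out tameness. Hence the hierarchy in Theorem 2 is strict.

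For $n=3$ this graph is the directed triangle. With $S=[3]$ and the soft budget constraint $\rho(t)=\log(1+e^t)$, Theorem 3 gives $\Gamma(R)=\Theta(\log\log R)$ for every $0<\varepsilon<1/2$.

## 6 CONCLUSIONS AND OUTLOOK

We determined which bounded Lipschitz vector fields can be approximated uniformly over all initial conditions by distributed systems of finite gain. Lie brackets of bounded admissible vector fields reach all of them. For sums of convex penalties of linear forms as in Corollary 1, each penalty must have an agent that reads all of its variables. For problem (7), the price of violating this condition is unbounded but at most doubly logarithmic in the size of the data.

Two questions remain. If the smallest unobserved subset of $S$ has four or more elements, we have proved divergence but no matching rate. Our argument would give one from an analogue of (F4) in higher dimensions. We also do not know whether the upper bound of Theorem 3 holds without auxiliary states.

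## References

[1] S. Michalowsky, B. Gharesifard and C. Ebenbauer, "On the Lie bracket approximation approach to distributed optimization: Extensions and limitations," arXiv:1802.10519.

[2] S. Michalowsky, B. Gharesifard and C. Ebenbauer, "A Lie bracket approximation approach to distributed optimization over directed graphs," arXiv:1711.05486.

[3] W. Liu, "An approximation algorithm for nonholonomic systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[4] M. Abdelgalil and J. Poveda, "Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$," arXiv:2401.11319.

[5] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Systems Control Lett.*, vol. 63, 2014.

[6] A. Chandra, M. Furst and R. Lipton, "Multi-party protocols," *Proc. STOC*, 1983.

[7] L. Babai, N. Nisan and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. System Sci.*, vol. 45, 1992.

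[8] B. Host, B. Kra and A. Maass, "Nilsequences and a structure theorem for topological dynamical systems," *Adv. Math.*, vol. 224, 2010; arXiv:0905.3098.

[9] M. Jaber, Y. P. Liu, S. Lovett, A. Ostuni and M. Sawhney, "Quasipolynomial bounds for the corners theorem," arXiv:2504.07006.

[10] A. Hales and R. Jewett, "Regularity and positional games," *Trans. Amer. Math. Soc.*, vol. 106, 1963.

[11] N. Hindman and D. Strauss, *Algebra in the Stone–Čech Compactification*, de Gruyter, 1998.

[12] A. Kolmogorov and V. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[13] V. Bergelson and A. Leibman, "IP$_r^*$-recurrence and nilsystems," *Adv. Math.*, vol. 339, 2018.

[14] A. Shraibman, "A note on multiparty communication complexity and the Hales–Jewett theorem," *Inform. Process. Lett.*, vol. 139, 2018.

## 7 APPENDIX

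### 7.1 Proof of Theorem 1

The implication (d)⇒(a) is immediate.

**(a)⇒(b).** Use Definition 1 with $T=\tau$ and $\varepsilon=\tau^2$. Put $b=z(0)$ and $y=z-b$. Since $X$ is bounded and Lipschitz, $y_i(\tau)/\tau=X_i(b)+O(\tau)$ uniformly in $b$, with a constant depending only on $X$. Lemma 1 with $\eta=\tau^2$ gives a finite cover by $i$-cells on which $X_i$ has oscillation $O(\tau)$. Let $\tau\to0$.

**(b)⇒(c).** By Lemma 2 it suffices to approximate $X_i$ uniformly by elements of $\mathcal P_i$. Below, $j$ and $l$ range over $\mathcal R(i)$.

Take a finite cover by $i$-cells with oscillation at most $\eta$. For each $j$, the sets $E_j$ occurring in it generate a finite partition of $\mathbb R^{\mathcal N(j)}$. Choosing one part for each $j$ defines a cell, and these cells form a partition that refines the cover. Thus $X_i$ is within $\eta$ of a finite sum

$$\psi(z)=\sum_\nu\psi_\nu\prod_j\mathbf 1_{E_{\nu,j}}(z_{\mathcal N(j)}),\qquad\psi_\nu\in\mathbb R.$$

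Choose a smooth $\theta\ge0$ supported in $[-2/3,2/3]$ with $\sum_{m\in\mathbb Z}\theta(t-m)=1$. For $\delta>0$ put

$$\tilde\psi(z)=\sum_{m\in\mathbb Z^{\mathcal R(i)}}\psi(\delta m)\prod_l\theta(z_l/\delta-m_l).$$

Then $|\tilde\psi-X_i|\le\eta+\delta\operatorname{Lip}(X)$.

To see that $\tilde\psi\in\mathcal P_i$, split the sum according to the parities of the $m_l$. Let $\tilde\theta$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-2/3,2/3]$. At most one integer of a given parity has distance less than $1$ from $z_l/\delta$. The part of the sum with prescribed parities therefore equals

$$\Big(\prod_l\sum_{m_l}\theta(z_l/\delta-m_l)\Big)\sum_\nu\psi_\nu\prod_j\Big(\sum_{m_{\mathcal N(j)}}\mathbf 1_{E_{\nu,j}}(\delta m_{\mathcal N(j)})\prod_{l\in\mathcal N(j)}\tilde\theta(z_l/\delta-m_l)\Big),$$

where all $m_l$ have the prescribed parities. This is a sum of products of $\mathcal C_b^\infty$ functions of single neighborhoods.

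**(c)⇒(d).** We use the classical product formulas, keeping track of uniformity. Let $\mathcal T$ be the set of $\mathcal C_b^\infty$ vector fields all of whose real multiples satisfy (d). It contains the admissible ones.

Let $Y,Z\in\mathcal T$. A system that switches finitely often between multiples of $Y$ and $Z$ can be approximated uniformly on $\mathbb R^n$ by concatenating systems (2), because the exact flows are globally Lipschitz.

In each period of length $\tau$, run either the two flows $e^{\tau Y},e^{\tau Z}$ or the four flows $e^{\sqrt\tau Y},e^{\sqrt\tau Z},e^{-\sqrt\tau Y},e^{-\sqrt\tau Z}$, suitably sped up. By Taylor's formula, the period map is within $O(\tau^{3/2})$ of $e^{\tau(Y+Z)}$ or $e^{\tau[Y,Z]}$, respectively. The motion within a period is $O(\sqrt\tau)$. Both estimates are uniform on $\mathbb R^n$, since $Y,Z\in\mathcal C_b^\infty$.

Propagating these errors by the Lipschitz limit flow gives a total error $O(\sqrt\tau)$ on $[0,T]$. The same applies to multiples of $Y$ and $Z$. Hence $\mathcal T$ is a Lie algebra and contains $\mathcal L$. By Gronwall's inequality, (d) passes to the uniform limit $X$. ∎

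### 7.2 Proof of Theorem 2

By Theorem 1 we have to decide when $g(a^\top z)$ is $i$-tame. If $S$ is $i$-observed, it suffices to partition the range of $g$. Assume from now on that $S$ is not $i$-observed, and put $k=s+1$.

**Sufficiency.** For $s=0$ the function $g$ is constant, so let $s\ge1$. Fix $\eta>0$ and $q\ge n\operatorname{Lip}(g)/\eta$. Choose a minimal $s$-step nilsystem $(\Omega,\sigma)$, a point $w$ and a continuous $\Phi$ with $|g(m/q)-\Phi(\sigma^mw)|\le\eta$ for all $m$. With $c_l=\lfloor qa_lz_l\rfloor$ for $l\in S$, we have

$$|g(a^\top z)-\Phi(\sigma^{\Sigma c}w)|\le2\eta.$$

Let $\mathcal K$ be the closure of the set of arrays $(\sigma^{\sum_{l\in B}c_l}w)_{B\subseteq S}$, $c\in\mathbb Z^S$. If $|B|\ge k$, split $B$ into $k$ nonempty parts. For any element of $\mathcal K$, the entries indexed by unions of these parts form an element of $Q^{[k]}$. By (F1), the entry at $B$ is determined by entries at proper subsets of $B$.

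By induction, the projection onto the entries with $|B|\le s$ is injective on $\mathcal K$. Since $\mathcal K$ is compact, its inverse is uniformly continuous.

Partition $\Omega$ into finitely many sufficiently small pieces. Prescribing the piece of every entry with $|B|\le s$ then determines $\Phi(\sigma^{\Sigma c}w)$ up to $\eta$. Each such $B$ is $i$-observed, so the prescription defines an $i$-cell in the variable $z$. These cells cover $\mathbb R^n$, and $g(a^\top z)$ has oscillation at most $5\eta$ on each.

**Necessity.** Fix $q$ and put $\alpha(m)=g(m/q)$. Apply (6) to a $k$-element subset of $S$ that is not $i$-observed, with $z^0=0$ and $\lambda_p=1/(qa_{l_p})$. We obtain finite covers of $\mathbb Z^k$ by cylinder intersections on which $\alpha(\Sigma c)$ has arbitrarily small oscillation. For $k=1$ the only nonempty cylinder intersection is $\mathbb Z$, so $\alpha$ is constant. Let $k\ge2$.

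Let $\sigma$ be the shift of sequences, and let $\Omega$ be the closure of the orbit of $\alpha$ under pointwise convergence. This is a compact metrizable space, on which we fix a metric. Intersecting finitely many translates of the covers above gives the following property.

> $(\ast)$ For every $\eta>0$, the set $\mathbb Z^k$ has a finite cover by cylinder intersections on each of which $c\mapsto\sigma^{\Sigma c}\alpha$ has oscillation at most $\eta$.

We verify condition 2 of (F1). This suffices, because $\alpha(m)$ is the zeroth coordinate of $\sigma^m\alpha$.

Let $\mathcal E_M$ be the closure in $(\Omega^\Omega)^{I_M}$ of the arrays $(\sigma^{\Sigma c(\omega)})_{\omega\in I_M}$, where $c$ runs over the boxes of side $M$. These arrays form a group, and their entries are continuous maps. Hence $\mathcal E_M$ is a compact semigroup under entrywise composition, with continuous right multiplications. In particular, $\mathcal E_1$ is the Ellis semigroup of $\sigma$, and it contains all entries of elements of $\mathcal E_M$.

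Reindexing a box by a map $I_{M'}\to I_M$ that acts on each coordinate separately gives a box. Such a reindexing therefore sends $\mathcal E_M$ into $\mathcal E_{M'}$.

*Step 1: each $\mathcal E_M$ is a group.* Let $u\in\mathcal E_1$ be idempotent, let $w\in\Omega$, and put $w'=uw$. Then $uw'=w'$. Fix $\eta>0$ and a cover as in $(\ast)$, and let $H$ be as in Lemma 3.

We use the Galvin–Glazer construction. Let $U_1$ be the open $\eta$-ball around $w'$. Given an open set $U_p\ni w'$, choose $m_p$ such that $\sigma^{m_p}w$ and $\sigma^{m_p}w'$ both lie in $U_p$. This is possible because $uw=uw'=w'$. Put $U_{p+1}=U_p\cap\sigma^{-m_p}U_p$, which again contains $w'$. Applying the shifts in order of decreasing index shows that $\sigma^mw\in U_1$ for every nonempty subsum $m$ of $m_1,\dots,m_H$.

Choose $t$ such that $\sigma^t\alpha$ is within $\eta$ of $w$, and so close to $w$ that $\sigma^{t+m}\alpha\in U_1$ for all these $m$. By Lemma 3(a), one of the points $\sigma^{t+m}\alpha$ is within $\eta$ of $\sigma^t\alpha$. Hence $\operatorname{dist}(w,w')\le3\eta$. Since $\eta$ and $w$ were arbitrary, $u=\mathrm{id}$.

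It follows that the identity is the only idempotent of $\mathcal E_M$. For $p\in\mathcal E_M$, the compact semigroup $\mathcal E_Mp$ contains an idempotent by (F3), so $p$ has a left inverse. Thus $\mathcal E_M$ is a group. Since $\mathcal E_1\alpha=\Omega$, it also follows that every orbit in $\Omega$ is dense.

*Step 2: moving a single vertex.* Suppose that $(w,w',\dots,w')\in Q^{[k]}$, with $w$ at the vertex $0$. The orbit of $w'$ is dense, so the compact set $\{(p_\omega w')_\omega:p\in\mathcal E_2\}$ contains $Q^{[k]}$. Hence some $p\in\mathcal E_2$ satisfies

$$p_0w'=w,\qquad p_\omega w'=w'\quad(\omega\ne0).\tag{9}$$

Let $\pi_l$ replace the $l$th coordinate of $\omega$ by $1$. For $l=1,\dots,k$ in turn, replace $p$ by the array $(p_\omega\,p_{\pi_l\omega}^{-1})_\omega$, which lies in $\mathcal E_2$.

Since $\pi_l\omega\ne0$, each step preserves (9). Step $l$ makes $p_\omega=\mathrm{id}$ on the face $\omega_l=1$. It preserves this property on the faces treated earlier, because $\pi_l$ maps each of them into itself. At the end, $p_0w'=w$ and $p_\omega=\mathrm{id}$ for all $\omega\ne0$.

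*Step 3: counting patterns.* Fix $\eta>0$, a cover as in $(\ast)$ with $r$ members, and $M>rk$. For $\nu\in I_M$, reindex $p$ by the map that, in coordinate $l$, sends $\nu_l$ to $0$ and all other values to $1$. This gives an element of $\mathcal E_M$ that equals $p_0$ at $\nu$ and the identity elsewhere. Taking products, for every $A\subseteq I_M$ we get an element that equals $p_0$ on $A$ and the identity elsewhere.

Apply this element to $w'$, approximate it by an array of shifts, and then replace $w'$ by a sufficiently close point $\sigma^t\alpha$. Absorbing $t$ into the first coordinate gives a box $c^A$ such that $\sigma^{\Sigma c^A(\omega)}\alpha$ is within $\eta$ of $w$ for $\omega\in A$, and within $\eta$ of $w'$ otherwise.

Lemma 3(b) gives sets $A\ne A'$ such that $c^A(\omega)$ and $c^{A'}(\omega)$ share a member of the cover for every $\omega$. Taking $\omega$ in exactly one of the two sets yields $\operatorname{dist}(w,w')\le3\eta$. Hence $w=w'$. ∎

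### 7.3 Proof of the lower bounds in Theorem 3

Relabel the agents so that $[k]\subseteq S$ is not observed. Put $\eta=(\Delta-2\varepsilon)/2$, and choose $\lambda>0$ with

$$h(\lambda/2)-h(-\lambda/2)>2\varepsilon+\eta.$$

For $c\in\mathbb Z^k$ use the data $b=\lambda c-(\lambda/2)e_1$, padded with zeros. If $|c|\le R/\lambda-1$, then by (8) a successful algorithm has $x_1(T)-b_1$ within $\varepsilon$ of $-h(\lambda(\Sigma c-1/2))$.

Apply Lemma 1 to $y=\xi-\xi(0)$ with $i=1$, and pull the cells back to $\mathbb Z^k$. We obtain a cover by $r$ cylinder intersections, with $r$ bounded by (3), that has the following property.

> $(\ast\ast)$ No member contains two points of norm at most $R/\lambda-1$, one with coordinate sum $0$ and one with positive coordinate sum.

Lemma 3(a), with $t=0$ and all $m_p=1$, now gives $R/\lambda-1<H(k,r)$. A bound on $LT$ therefore bounds $R$. This proves $\Gamma(R)\to\infty$.

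For (iii), put $M=\lfloor(R/\lambda-1)/2\rfloor$.

Let $k=2$. If a member contained $(m,-m)$ and $(m',-m')$ with $1\le m'<m\le M$, then by (5) it would contain $(m,-m')$. This contradicts $(\ast\ast)$, so $r\ge M$.

Let $k=3$. Some member contains $(u,v,-u-v)$ for all $(u,v)$ in a set $A\subseteq[M]^2$ with $|A|\ge M^2/r$. Suppose that $A$ contained $(u,v)$, $(u-m,v)$ and $(u,v-m)$ with $m>0$. By (5) the member would contain $(u,v,m-u-v)$, contradicting $(\ast\ast)$. So $A$ has no corner with negative difference.

A standard symmetrization removes the restriction on the sign. By averaging, there is $o\in[2M]^2$ such that $A'=A\cap(o-A)$ has at least $|A|^2/(4M^2)$ elements. The set $A'$ is centrally symmetric, so it has no corner of either sign. It also has no corner modulo $2M$, since coordinate differences lie in $(-M,M)$. By (F4),

$$\frac{M^2}{4r^2}\le4M^2\exp\big(-\kappa(\log2M)^{1/600}\big).$$

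In both cases (3) gives

$$D\lceil e^{3LT}/\eta\rceil\ge\kappa'(\log R)^{1/600}$$

for some $\kappa'>0$ and all large $R$. Hence $LT\ge\frac1{1800}\log\log R-O(1)$. ∎

### 7.4 Proof of the upper bounds in Theorem 3

*Step 1: a short sum of products.* Extend the restriction of $h$ to $[-nR,nR]$ by reflection to a continuous function of period $4nR$. Its Lipschitz constant and its variation over a period are bounded independently of $R$. Its $m$th Fourier coefficient is therefore $O(1/(1+|m|))$, and its Fejér mean of degree $\lceil R^2\rceil$ has uniform error $O(\log R/R)$. Write this mean as

$$\sum_m\Lambda_m\cos\Big(\frac{\pi mt}{2nR}+\vartheta_m\Big),\qquad\Lambda_m\ge0,\qquad\Lambda=\sum_m\Lambda_m=O(\log R).$$

We shorten the sum by Maurey's sampling argument. Draw $K_0$ indices independently with probabilities $\Lambda_m/\Lambda$, and give each sampled cosine the weight $\Lambda/K_0$. By Hoeffding's inequality, the sampled sum differs from the full sum by more than $\varepsilon/2$ at a given point with probability at most $2\exp(-K_0\varepsilon^2/(8\Lambda^2))$.

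For a suitable $K_0=\Theta(\log^3R)$, some sample is therefore within $\varepsilon/2$ at all $O(R^3)$ points of a grid of spacing $R^{-2}$ in $[-nR,nR]$. Both sums have Lipschitz constant $O(R\log R)$. For large $R$, the sampled sum is thus within $\varepsilon$ of $h$ on the whole interval, and $\Lambda/K_0\le1$.

Substitute $t=\sum_{l\in S}b_l$ and expand by the addition formulas. This gives

$$P(b)=\sum_{\nu=1}^{K}\prod_{l=1}^np_{\nu,l}(b_l),\qquad|p_{\nu,l}|\le1,\qquad K=O(\log^3R),$$

with $|P(b)-h(\sum_{l\in S}b_l)|\le\varepsilon$ for $|b|\le R$.

*Step 2: computing a small multiple of $P$.* For each $i\in S$ choose a sequence of nodes $v_1,\dots,v_\ell=i$ that visits every node and satisfies $v_{m-1}\in\mathcal N(v_m)$. By strong connectivity we can take $\ell=n^2$, repeating nodes if necessary. Give agent $v_m$ an auxiliary state $\zeta_m$. Over all $i$, this uses at most $n^3$ auxiliary states.

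Fix a smooth $\theta\ge0$, compactly supported in $(0,1)$ and not identically zero, with $|\theta^{(j)}|\le1$ for $0\le j\le\ell$. Divide $[0,1]$ into $K$ equal slots. In slot $\nu$ put $\tau=Kt-\nu+1$ and run

$$\dot\zeta_1=\tilde p_1\,\theta^{(\ell-1)}(\tau),\qquad\dot\zeta_m=\tilde p_m\,\zeta_{m-1}\quad(2\le m\le\ell).$$

Here $\tilde p_m=p_{\nu,v_m}(b_{v_m})$ at the first visit to the node $v_m$, and $\tilde p_m=1$ at later visits. By induction,

$$\zeta_m=K^{-m}\tilde p_1\cdots\tilde p_m\,\theta^{(\ell-1-m)}(\tau)\qquad(m<\ell),$$

so these states return to zero at the end of each slot. The last state accumulates the products, and

$$\zeta_\ell(1)=\mu P(b),\qquad\mu=K^{-\ell}\int_0^1\theta\in(0,1].$$

*Step 3: amplification.* Run $\dot\zeta_\ell=\zeta_\ell$ for time $\log(1/\mu)$, and then $\dot x_i=-\zeta_\ell$ for time $1$. In each phase, all states not mentioned are held constant, and the constructions for the different $i\in S$ run in parallel. At the end $x_i=b_i-P(b)$ for $i\in S$, which has the required accuracy by (8).

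For $|b|\le R$, all auxiliary states stay in $[-B,B]$, where $B=1+\varepsilon+\sup|h|$. Clipping them to this interval on the right-hand sides leaves these trajectories unchanged and gives an algorithm of gain $B$. Its running time is

$$T=2+\log(1/\mu)=O(\log K)=O(\log\log R).$$

Finally, if $S\subseteq\mathcal N(j)$, then agent $j$ can evaluate $h(\sum_{l\in S}b_l)/B$ itself. Use this as its factor, with $K=1$ and all other factors equal to $1$, and amplify for an additional time $\log B$. Gain and running time are then independent of $R$, which proves (i). ∎
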